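Claude

*Autonomous unpublished manuscript*

*Research article*

# Approximate admissibility of penalized maximum likelihood without convexity in regular fixed-design models, and a characterization of the least product relative error criterion

**Abstract:** The least product relative error (LPRE) criterion is called efficient when it is the negative log-likelihood. We ask what this means in finite samples, when there may be many covariates and the constraint or penalty may be nonconvex. We consider fixed-design regression with squared prediction loss, any compact parameter set and any bounded deterministic penalty. The observation law must be regular. This covers normal errors and, for bounded predictors, the LPRE error law, a class of smooth log-concave laws, and logistic regression. We prove that an estimator which discards a random fraction $\eta$ of the data has, at some parameter, at least $c\eta^3$ times the risk of penalized maximum likelihood. The constant $c$ does not depend on the sample size, design, parameter set or penalty. For convex parameter sets no data need be discarded, but for nonconvex sets this is false. For the smooth log-concave laws considered, the property characterizes the likelihood among residual criteria. It also implies that maximum likelihood, when unique, is minimax in the same approximate sense on parameter sets with a transitive symmetry group. The earlier admissibility theorems of this kind known to us concern convex least squares problems.

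**Keywords:** admissibility; least product relative error; maximum likelihood; multiplicative regression model; nonconvex penalty; transportation inequality

**Mathematics Subject Classification:** 62C15, 62C20, 62J07

## 1. Introduction

Prices, incomes and lifetimes are positive, and errors in predicting them are usually judged on a relative scale. A standard model for such responses is the multiplicative regression model

$$\tilde Y_i=\exp(X_i^\top\beta)\,\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

A prediction error can be divided by the response or by its prediction. Chen et al. [4] minimized the sum of these two relative errors, and [5] minimized their product. In terms of the logarithmic residual $r$, the product is $e^r+e^{-r}-2$. This least product relative error (LPRE) criterion is the negative log-likelihood, up to a constant, when $\epsilon_i$ has density

$$f_0(t)\propto t^{-1}\exp(-t-t^{-1}),\qquad t>0. \tag{1.2}$$

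Penalized versions were studied in [9] for the adaptive lasso and in [7] for nonconvex penalties. Recently, Wan and Chen [17] gave oracle inequalities and an algorithm for the lasso-penalized LPRE estimator. They compared it by simulation with least squares (LS) and least absolute deviations (LAD) on the logarithmic scale, guided by the principle that the criterion matching the error law is efficient.

That principle is asymptotic, and an oracle inequality is only an upper bound. Two questions therefore remain. Can another estimator be far better than penalized LPRE at every parameter? Is there a finite-sample optimality property that LPRE has under (1.2), and that LS and LAD lack?

The obvious candidates fail even for normal errors. Maximum likelihood can be inadmissible [14], and it can miss the minimax rate [1, 3]. Chatterjee [3] found a property that survives. For least squares over a closed convex set with normal errors, every competitor has at least a universal multiple of the least squares risk at some parameter. Chen, Guntuboyina and Zhang [6] added convex penalties. Kur, Putterman and Rakhlin [10] gave a short fixed-point proof and a random-design version. All three results concern convex least squares problems. Finite-sample work on other error laws, such as [8, 18], studies rates in linear models rather than admissibility over general sets.

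This paper makes four contributions.

- First, we remove convexity and allow non-normal likelihoods. In a regular family, penalized maximum likelihood over any compact set is admissible up to a factor $c\eta^3$ against estimators that discard a fraction $\eta$ of the data (Theorem 3.1). No eigenvalue, sparsity or entropy condition is imposed.
- Second, if the parameter set is convex, the competitor may use all the data, even when the penalty is nonconvex (Theorem 3.2). For nonconvex sets this is false (Theorem 4.2).
- Third, we obtain a minimax theorem for parameter sets with a transitive symmetry group (Corollary 3.2).
- Fourth, for a class of smooth log-concave errors, the likelihood is the only residual criterion with the first property (Theorem 4.1). With bounded predictors and errors from (1.2), this singles out LPRE.

Section 2 describes the models and verifies the regularity conditions. Section 3 proves the risk inequalities, and Section 4 proves the converse results. Section 5 returns to multiplicative regression, and Section 6 concludes.

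## 2. Models and estimation methods

### 2.1. Models and data

Taking logarithms in (1.1) gives $Y_i=\mu_i+e_i$, where $\mu_i=X_i^\top\beta$ and $e_i=\log\epsilon_i$. Under (1.2), the density of $e_i$ is proportional to $\exp(-2\cosh r)$.

More generally, let $\mathcal I$ be a closed interval and let $\{P_a:a\in\mathcal I\}$ be laws on $\mathbb R$. They have positive densities $p_a$ with respect to a common measure, and $p_a(y)$ is continuous in $a$. We observe independent variables

$$Y_i\sim P_{\mu_i},\qquad \mu=(\mu_1,\dots,\mu_n)\in\Theta,$$

where $\Theta\subset\mathcal I^n$ is nonempty and compact. The design enters only through $\Theta$.

Write

$$\ell_{b,a}=\log(p_b/p_a),\qquad k(a,b)=\mathrm{KL}(P_a\|P_b).$$

With vector arguments, $P_\mu$ and $p_\mu$ denote products, while $\ell_{\nu,\mu}$ and $k(\nu,\mu)$ denote sums over coordinates. A superscript $S$ restricts a sum or product to $i\in S$. The Euclidean norm is $\|\cdot\|$.

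### 2.2. Regularized estimation

Let $g:\Theta\to\mathbb R$ be a bounded Borel penalty. We study any measurable choice of

$$\hat\mu(Y)\in\arg\max_{\nu\in\Theta}\{\log p_\nu(Y)-g(\nu)\}, \tag{2.1}$$

and write $R(\mu)=E_\mu\|\hat\mu-\mu\|^2$. Such a choice exists, for example, when $g$ is lower semicontinuous.

Let $0<\eta<1$. Let $S\subset\{1,\dots,n\}$ be a random set with a fixed law, independent of the data, such that $P(i\in S)=\eta$ for every $i$. An **$\eta$-thinned estimator** is a measurable function $\tilde\mu(S,Y_{S^c})\in\mathbb R^n$. Its risk, averaged over $S$, is denoted by $\tilde R(\mu)$. It need not take values in $\Theta$. By Jensen's inequality, further randomization cannot reduce its risk.

### 2.3. The regularity conditions

We call the family **regular** if there are constants $K\ge1$ and $\gamma\in(0,1]$ for which the following conditions hold.

**(C0)** For each compact $J\subset\mathcal I$, $\ \sup_{a\in J}E_a\sup_{b,c\in J}|\ell_{b,c}|<\infty$.

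**(C1)** The function $k$ is continuously differentiable, $k(a,b)\ge(a-b)^2/K$, and both partial derivatives are bounded in absolute value by $K|a-b|$.

**(C2)** For $0\le s\le1$, $\ \log E_a\exp(s\ell_{b,a})\le-sk(a,b)+Ks^2(a-b)^2$.

**(C3)** Whenever $\mathrm{KL}(Q\|P_a)<\infty$, there is a Markov kernel $N$, depending measurably on $(a,Q)$, that maps $Q$ to $P_a$ and satisfies

$$\int\sup_{b\in\mathcal I}\{\ell_{b,a}(y)-N\ell_{b,a}(y)-K(b-a)^2\}\,Q(dy)\le(1-\gamma)\,\mathrm{KL}(Q\|P_a).$$

Each condition concerns a single observation. Condition (C1) implies $k(a,b)\le K(a-b)^2$ and

$$|k(a',b')-k(a,b)|\le K\Delta\,(|a-b|+\Delta),\qquad \Delta=|a'-a|+|b'-b|. \tag{2.2}$$

To verify (C3), we use two inequalities of Talagrand [15]. Let $(z,z')$ be the monotone coupling of $Q$ and $P$, which is optimal for convex costs. If $P$ is standard normal, then $E(z-z')^2\le2\,\mathrm{KL}(Q\|P)$. If $P$ has density $e^{-|z|}/2$, then for $0<\lambda<1$,

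$$E\,c_\lambda(|z-z'|)\le\mathrm{KL}(Q\|P),\qquad c_\lambda(x)=(\lambda^{-1}-1)(e^{-\lambda x}-1+\lambda x). \tag{2.3}$$

**Proposition 2.1.** *The following families are regular.*

*(a) The family $N(a,1)$ on $\mathcal I=\mathbb R$, with $K=2$ and $\gamma=3/4$.*

*(b) Any family satisfying (C1) and $|\ell_{b,a}|\le L|b-a|$. This includes Laplace location and logistic regression on a compact interval.*

*(c) The location family $p_a(y)=e^{-V(y-a)}$ on a compact interval, provided that*

$$V\in C^2(\mathbb R),\qquad 0\le V''\le C_0(1+|V'|)\quad\text{for some }C_0. \tag{2.4}$$

Condition (2.4) holds for $\log\epsilon$ when $\epsilon$ follows (1.2), or a lognormal, gamma, Weibull or generalized inverse Gaussian law.

*Proof.* (a) Conditions (C0)–(C2) follow by direct calculation. For (C3), take the monotone coupling and use

$$\sup_t\{t(y-y')-2t^2\}=(y-y')^2/8.$$

(b) Condition (C0) is immediate, and (C2) is Hoeffding's lemma. For (C3) we use Marton's coupling [11]. Put $q=dQ/dP_a$ and $\alpha=(1-1/q)_+$. The kernel keeps $y$ with probability $1-\alpha(y)$ and otherwise draws from the normalized measure $(1-q)_+P_a$. The supremum in (C3) is at most $L^2\alpha^2/K$, and

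$$\int\alpha^2dQ=\int_{q>1}\frac{(q-1)^2}{q}\,dP_a\le2\int(q\log q-q+1)\,dP_a=2\,\mathrm{KL}(Q\|P_a).$$

It suffices to take $K\ge4L^2$ and $\gamma=1/2$.

(c) By translation, take $a=0$ and write $\ell_t=\ell_{t,0}$ for $|t|\le T$, where $T$ is the length of $\mathcal I$. Let $f=e^{-V}$, with distribution function $F$, and let $\psi=V'$. Constants below depend only on $V$ and $T$.

By (2.4), $\log(1+|\psi|)$ is Lipschitz. Hence

$$|\ell_t(y)|+|\ell_t'(y)|\le C|t|(1+|\psi(y)|). \tag{2.5}$$

For $e\sim f$, we have $E|\psi(e)|=2\max f$. Integration by parts gives $E\psi(e)^2\le EV''(e)<\infty$. This proves (C0).

The function $t\mapsto k(0,t)$ vanishes with its derivative at zero. Its second derivative $EV''(e-t)$ is positive and continuous, which proves (C1).

The second derivative of $s\mapsto\log E_0e^{s\ell_t}$ is the variance of $\ell_t$ under the density proportional to $p_0^{1-s}p_t^s$. This density is at most

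$$\frac{p_0+p_t}{\int\min(p_0,p_t)}\le C(p_0+p_t).$$

By (2.5), the variance is at most $Ct^2$. Taylor's formula gives (C2).

For (C3), let $\Xi$ be the increasing map carrying the density $e^{-|z|}/2$ to $f$. At $y=\Xi(z)$,

$$\Xi'(z)=\frac{\min\{F(y),1-F(y)\}}{f(y)}.$$

In both tails, convexity of $V$ gives $\Xi'(z)|\psi(y)|\le1$, and $|\psi|$ is bounded away from zero there. Since $\log(1+|\psi|)$ is Lipschitz, there is also $\gamma\in(0,1/4)$ such that $\psi(y-t)/\psi(y)\ge4\gamma$ for all large $|y|$ and all $|t|\le T$.

Put $L_t=\ell_t\circ\Xi$, so that $L_t'(z)=\Xi'(z)\{\psi(y)-\psi(y-t)\}$. For some $z_0$, it follows that

$$|L_t'(z)|\le C|t|\ \text{ for all }z,\qquad \operatorname{sgn}(z)L_t'(z)\le1-4\gamma\ \text{ for }|z|\ge z_0. \tag{2.6}$$

Use the monotone coupling in the $z$ scale. Thus $z'$ has density $e^{-|z'|}/2$, the variable $z$ is a nondecreasing function of $z'$, and $\Xi(z)\sim Q$. Define

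$$x=|z-z'|,\qquad w=\bigl(|z'|-(z\operatorname{sgn}z')_+\bigr)_+.$$

Here $w$ is the distance travelled towards the origin when moving from $z'$ to $z$, so $w\le\min(x,|z'|)$.

Suppose that $w>u+1$ at some $z'$, where $u\ge0$. By monotonicity, $w>1$ at the point $u$ units closer to the origin, where the density is larger by the factor $e^u$. Hence $P(w>u+1)\le e^{-u}P(w>1)$, and so

$$E[w^2\mathbf 1\{x>1\}]\le CP(x>1). \tag{2.7}$$

By (2.6), $L_t(z)-L_t(z')$ is bounded both by $C|t|x$ and by $(1-4\gamma)x+C|t|(w+z_0)$. Since $c_\gamma(x)/x\to1-\gamma$, we may choose $x_0\ge1$ such that $(1-4\gamma)x\le(1-2\gamma)c_\gamma(x)$ for $x>x_0$. Then

$$\sup_{|t|\le T}\{L_t(z)-L_t(z')-Kt^2\}\le(1-2\gamma)c_\gamma(x)+\frac CK\bigl[x^2\mathbf 1\{x\le x_0\}+(w+z_0)^2\mathbf 1\{x>x_0\}\bigr].$$

By (2.7), the bracket has expectation at most $CE\min(x^2,1)\le C'Ec_\gamma(x)$. Taking $K$ large and applying (2.3) proves (C3). □

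## 3. Risk inequalities

We use the chain rule and the data processing inequality for relative entropy and for mutual information $I(\cdot\,;\cdot)$. We also use the standard bounds [13]

$$E_Qh\le\mathrm{KL}(Q\|P)+\log E_Pe^h, \tag{3.1}$$

$$I(U;W)\le E\,\mathrm{KL}(P_{W|U}\|Q)\quad\text{for every law }Q, \tag{3.2}$$

together with their conditional versions.

Define the expected gain of the penalized fit over the true parameter by

$$G(\mu)=E_\mu\{\ell_{\hat\mu(Y),\mu}(Y)-g(\hat\mu(Y))\}.$$

By (C0), $G$ is bounded on $\Theta$. The risk $R$ is continuous, because $\hat\mu$ is bounded and $\mu\mapsto P_\mu$ is continuous in total variation.

The following basic inequality compares the gain at the true parameter with the gain at any approximation of the estimate.

**Lemma 3.1.** *Suppose the family is regular. Let $\mu$ be a random element of $\Theta$, let $Y\mid\mu\sim P_\mu$, and put $\nu=\hat\mu(Y)$. Let $A$ be a $\Theta$-valued variable on the same probability space with $I(A;Y)<\infty$. Define*

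$$D=E\,\mathrm{KL}(P_{Y|A}\|P_A),\qquad \Lambda=E\,\ell_{A,\mu}(Y),$$

*where $P_A$ is the model law at the parameter $A$. Then*

$$\Lambda=I(A;Y)-I(\mu;Y)-D, \tag{3.3}$$

$$I(\mu;Y)+EG(\mu)+\gamma D\le I(A;Y)+EG(A)+KE\|\nu-A\|^2. \tag{3.4}$$

*Proof.* Let $q$ be the marginal density of $Y$, and let $q_A$ be its conditional density given $A$. Taking expectations in

$$\log\frac{p_A}{p_\mu}=\log\frac{q_A}{q}-\log\frac{p_\mu}{q}-\log\frac{q_A}{p_A}$$

gives (3.3). All terms are finite by (C0) and the assumption on $I(A;Y)$.

Let $Q_i$ be the conditional law of $Y_i$ given $(A,Y_1,\dots,Y_{i-1})$. Draw $Y_i'$ by applying to $Y_i$ the kernel in (C3) for $(A_i,Q_i)$, with fresh randomness for each $i$. Given $A$ and all earlier coordinates of $Y$ and $Y'$, the variable $Y_i$ has law $Q_i$, so $Y_i'$ has law $P_{A_i}$. Therefore $Y'\mid A\sim P_A$.

The supremum in (C3) allows us to take $b=\nu_i$, although $\nu_i$ depends on all of $Y$. Summing over $i$ and using the chain rule gives

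$$E\,\ell_{\nu,A}(Y)\le E\,\ell_{\nu,A}(Y')+(1-\gamma)D+KE\|\nu-A\|^2.$$

The point $\nu$ is feasible in (2.1) for the data $Y'$. Hence $E\{\ell_{\nu,A}(Y')-g(\nu)\}\le EG(A)$. Consequently,

$$EG(\mu)=\Lambda+E\{\ell_{\nu,A}(Y)-g(\nu)\}\le\Lambda+EG(A)+(1-\gamma)D+KE\|\nu-A\|^2.$$

Substituting (3.3) gives (3.4). □

We can now prove the main theorem.

**Theorem 3.1.** *Suppose the family is regular, $\Theta$ is compact and $g$ is bounded. For every $\eta\in(0,1)$ and every $\eta$-thinned estimator, there is $\mu\in\Theta$ such that*

$$\tilde R(\mu)\ge\frac{\gamma^2\eta^3}{500K^4}\,R(\mu).$$

*Proof.* Put $\delta=\gamma^2\eta^3/(500K^4)$, and suppose that $\tilde R<\delta R$ throughout $\Theta$. Then $R>0$, so $r_0=\min_\Theta R>0$. Clip the coordinates of $\tilde\mu$ to a compact subinterval of $\mathcal I$ containing all coordinates of all points of $\Theta$. This does not increase its risk.

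*Step 1: choice of a prior.* Let $\kappa=4K\delta$. For a prior $\pi$ on $\Theta$, let $I(\pi)$ be the mutual information between the parameter and a full sample. Define

$$\mathcal J(\pi)=I(\pi)+\int(G+\kappa R)\,d\pi.$$

This has the form of the Lagrangian for channel capacity with a cost [2]. It is bounded, so we may choose $\pi$ with $\mathcal J(\pi)\ge\sup\mathcal J-\kappa r_0$.

Draw $\mu\sim\pi$ and $Y\sim P_\mu$. Let $\nu=\hat\mu(Y)$, with law $\hat\pi$, and put

$$r=ER(\mu)=E\|\nu-\mu\|^2,\qquad r'=ER(\nu),\qquad \bar k=Ek(\nu,\mu)\ge r/K.$$

*Step 2: an approximation of the estimate that carries little information.* Draw a new sample $Y^*\sim P_\nu$ and an independent deletion set $S^*$. Put $W=(S^*,Y^*_{(S^*)^c})$. Draw $A$ from the conditional law of $\nu$ given $W$, using fresh randomness. Then

$$(\mu,Y)\longrightarrow\nu\longrightarrow W\longrightarrow A$$

is a Markov chain, and $A\sim\hat\pi$. Given $W$, the variables $A$ and $\nu$ are independent and identically distributed. Thus

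$$E\|A-\nu\|^2=2E\|\nu-E(\nu\mid W)\|^2\le2E\tilde R(\nu)\le2\delta r'.$$

Data processing gives $I(A;Y)\le I(\nu;Y^*)=I(\hat\pi)$. Lemma 3.1 therefore yields

$$\mathcal J(\pi)-\kappa r+\gamma D\le\mathcal J(\hat\pi)-\kappa r'+2K\delta r'.$$

Since $\mathcal J(\hat\pi)\le\mathcal J(\pi)+\kappa r$, we obtain $\gamma D+\kappa r'/2\le2\kappa r$. In particular $r'\le4r$, and

$$E\|A-\nu\|^2\le8\delta r,\qquad D\le8K\delta r/\gamma. \tag{3.5}$$

*Step 3: an upper bound on $\Lambda$.* Apply (3.1) conditionally on $(\mu,A)$, with reference law $P_\mu$ and $h=\ell_{A,\mu}$. The exponential moment equals one, so $\Lambda\le I(A;Y\mid\mu)$.

Next apply data processing and (3.2), taking as reference the law of a thinned sample from $P_\mu$. This gives

$$\Lambda\le I(\nu;W\mid\mu)\le(1-\eta)\bar k. \tag{3.6}$$

*Step 4: a lower bound on $\Lambda$.* Draw a deletion set $S$ independently of everything above. Apply the competitor to the original data, and put $Z=\tilde\mu(S,Y_{S^c})$. Then $E\|Z-\mu\|^2\le\delta r$, and

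$$\eta\Lambda=E\,\ell^S_{A,\mu}(Y)=E\,\ell^S_{A,Z}(Y)+E\,\ell^S_{Z,\mu}(Y). \tag{3.7}$$

Given $(\mu,S,Y_{S^c})$, the law of $Y_S$ is $P_\mu^S$. The last term is therefore

$$E\,\ell^S_{Z,\mu}(Y)=-Ek^S(\mu,Z)\ge-K\delta r. \tag{3.8}$$

To bound the other term, let $u_i=|\nu_i-\mu_i|$ and $\Delta_i=|A_i-\nu_i|+|Z_i-\mu_i|$. By (3.5),

$$E\sum_{i\in S}u_i^2=\eta r,\qquad E\sum_{i\in S}\Delta_i^2\le18\delta r\le\eta r.$$

It follows that

$$E\sum_{i\in S}(A_i-Z_i)^2\le E\sum_{i\in S}(u_i+\Delta_i)^2\le4\eta r.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$Ek^S(A,Z)\ge\eta\bar k-9K\sqrt{\delta\eta}\,r. \tag{3.9}$$

Now condition on $(A,S,Y_{S^c})$, which determines $Z$. By the chain rule, the expected relative entropy of the conditional law of $Y_S$ with respect to $P_A^S$ is at most $D$. Apply (3.1) with $h=s\ell^S_{Z,A}$, and then (C2). For $0<s\le1$,

$$E\,\ell^S_{A,Z}(Y)\ge Ek^S(A,Z)-4Ks\eta r-D/s. \tag{3.10}$$

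Take $s=\sqrt{\delta/\eta}$. Combining (3.5) with (3.7)–(3.10) gives

$$\eta\Lambda\ge\eta\bar k-22K\gamma^{-1}\sqrt{\delta\eta}\,r.$$

Together with (3.6), this implies

$$\eta^2r/K\le\eta^2\bar k\le22K\gamma^{-1}\sqrt{\delta\eta}\,r.$$

Since $r>0$, we get $\delta\ge\gamma^2\eta^3/(484K^4)$, a contradiction. □

When $\Theta$ is convex, information can be reduced by shrinking the parameter towards a well-chosen centre instead of deleting observations. Localizing around such a centre is also the strategy of the convex proofs in [3, 6, 10].

**Theorem 3.2.** *Suppose the family is regular, $\Theta$ is compact and convex, and $g$ is bounded but not necessarily convex. For every estimator based on the full sample, there is $\mu\in\Theta$ such that*

$$\tilde R(\mu)\ge\frac{\gamma^3}{20000K^8}\,R(\mu).$$

*Proof.* Let $\delta$ be the stated constant, and suppose that $\tilde R<\delta R$ on $\Theta$. Again $\min_\Theta R>0$. Put

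$$\kappa=\frac{\gamma}{16K},\qquad \tau^2=\frac{\gamma}{24K^4}.$$

Choose a point $\mu$ at which $G+\kappa R$ is within $\kappa\min_\Theta R$ of its supremum. With $r=R(\mu)$,

$$G(a)+\kappa R(a)\le G(\mu)+2\kappa r\qquad(a\in\Theta). \tag{3.11}$$

Let $Y\sim P_\mu$ and $\nu=\hat\mu(Y)$. Lemma 3.1 with the constant $A=a$ gives $G(\mu)\le G(a)+KE\|\nu-a\|^2$. Hence

$$\kappa R(a)\le2\kappa r+2K(r+\|a-\mu\|^2).$$

The random point $\mu_\tau=\mu+\tau(\nu-\mu)$ lies in $\Theta$. Averaging the last inequality over its law gives $ER(\mu_\tau)\le6Kr/\kappa$.

Draw $Y^*\sim P_{\mu_\tau}$, and draw $A$ from the conditional law of $\nu$ given $Y^*$. Then $E\|A-\mu\|^2=r$. By data processing and (3.2),

$$I(A;Y)\le Ek(\mu_\tau,\mu)\le K\tau^2r.$$

Estimating $\nu$ by $\mu+\{\tilde\mu(Y^*)-\mu\}/\tau$ shows, as in Step 2 above, that

$$E\|A-\nu\|^2\le\frac{2E\tilde R(\mu_\tau)}{\tau^2}\le\frac{12K\delta r}{\kappa\tau^2}.$$

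Apply (3.1) given $A$, with reference law $P_\mu$ and $h=s\ell_{A,\mu}$, where $s=1/(2K^2)$. Conditions (C1) and (C2) give $s\Lambda\le I(A;Y)-sr/(2K)$. Since $\mu$ is constant, (3.3) implies

$$D\ge-\Lambda\ge\frac r{2K}-2K^2I(A;Y).$$

Substitute these bounds and (3.11) into (3.4), and divide by $r$:

$$\frac\gamma{2K}\le3K^3\tau^2+2\kappa+\frac{12K^2\delta}{\kappa\tau^2}.$$

The first two terms each equal $\gamma/(8K)$, and the third is less than $\gamma/(4K)$. This is a contradiction. □

For normal errors, deletion can be replaced by a small increase in the noise level.

**Corollary 3.1.** *Let $\Theta\subset\mathbb R^n$ be compact, let $g$ be bounded, and let $R$ be the risk of penalized least squares based on $N(\mu,\sigma^2I_n)$. For every $\eta\in(0,1)$ and every estimator based on $N(\mu,\sigma^2I_n/(1-\eta))$, there is $\mu\in\Theta$ with $\tilde R(\mu)\ge\eta^3R(\mu)/15000$.*

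*Proof.* First let $\eta=j/m$. Take $m$ independent copies of $N(\mu,m\sigma^2I_n)$, and delete $j$ copies chosen uniformly at random. The mean of all copies has variance $\sigma^2$ per coordinate. The mean of the retained copies has variance $\sigma^2/(1-\eta)$.

After rescaling, apply Theorem 3.1 and Proposition 2.1(a) to $\{(\mu,\dots,\mu):\mu\in\Theta\}$. The resulting constant is $9\eta^3/128000>\eta^3/15000$. For irrational $\eta$, use a slightly smaller rational value and let the competitor add independent noise. □

In symmetric problems, an inequality at one parameter becomes an inequality at all parameters.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\mathcal M_\eta$ be the minimax risk of $\eta$-thinned estimators on $\Theta$. Then*

$$\min_{\mu\in\Theta}R(\mu)\le500K^4\gamma^{-2}\eta^{-3}\mathcal M_\eta.$$

*Suppose also that $g=0$, the maximizer in (2.1) is almost surely unique, and a group of coordinate permutations acts transitively on $\Theta$. Then the minimum can be replaced by the maximum.*

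*For normal errors, let $\Theta$ be any compact set on which a group of Euclidean isometries acts transitively. Then least squares satisfies*

$$\max_{\mu\in\Theta}R(\mu)\le15000\,\eta^{-3}\,\mathcal M\bigl(\sigma^2/(1-\eta)\bigr),$$

*where $\mathcal M(v)$ is the minimax risk at noise variance $v$.*

*Proof.* The bounds on the minimum follow from Theorem 3.1 and Corollary 3.1. Uniqueness makes the estimator equivariant, so its risk is constant on $\Theta$. In the normal case uniqueness is automatic, because almost every point has a unique nearest point in a closed set. □

**Remark 1.** Consider any sequence of such transitive sets with normal errors. If some estimator has maximum risk $o(\operatorname{diam}^2\Theta)$ at noise level $(1+\varepsilon)\sigma$, for a fixed $\varepsilon>0$, then so does least squares at level $\sigma$. Thus least squares attains the threshold for this form of recovery, including its leading constant. Examples include vectors with prescribed entries in unknown order, and matrices with prescribed singular values.

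## 4. Characterization of the likelihood criterion

We now show that Theorem 3.1 needs both the likelihood criterion and $\eta>0$. The tool is a standard form of mismatched decoding [12], applied to the block codes of Verdú [16]. We include its proof.

**Lemma 4.1.** *Let $H_0\ne H_1$ be equivalent laws, and put $\ell=\log(dH_1/dH_0)$. Suppose that $\ell,\phi\in L^1(H_1)$, and that $\phi$ is not almost surely of the form $s\ell+c$ with $s\ge0$. Then there are $\theta,\eta_0>0$ with the following property.*

*Take $\lceil e^{m\theta}\rceil$ independent blocks of $m$ independent observations. One block has law $H_1$ and the others have law $H_0$. As $m\to\infty$, each of the following holds with probability tending to one.*

*(i) Some $H_0$ block has a strictly larger sum of $\phi$ than the $H_1$ block.*

*(ii) The $H_1$ block has the strictly largest sum of $\ell$, even after independent deletion of observations with a fixed probability $\eta\in[0,\eta_0)$.*

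*Proof.* Let $\bar\ell$ and $\bar\phi$ be centred under $H_1$. Then $\bar\ell\ne0$, and $\bar\phi$ lies outside the closed ray $\{s\bar\ell:s\ge0\}$ in $L^1(H_1)$. By separation, there is a bounded $h$ with $E_1h\bar\phi>0\ge E_1h\bar\ell$. Subtract a small multiple of $\operatorname{sgn}\bar\ell$ and then centre $h$. This gives

$$E_1h=0,\qquad E_1h\phi>0,\qquad E_1h\ell<0.$$

For small $t>0$, the law $Q=(1+th)H_1$ satisfies $E_Q\phi>E_1\phi$ and

$$\mathrm{KL}(Q\|H_0)=E_1\ell+tE_1h\ell+O(t^2)<E_1\ell.$$

Choose $\mathrm{KL}(Q\|H_0)<\theta'<\theta<E_1\ell$ and $E_1\phi<x<E_Q\phi$. By the law of large numbers, the event

$$\Bigl\{\sum\phi>mx,\quad \sum\log\frac{dQ}{dH_0}\le m\theta'\Bigr\}$$

eventually has $Q^m$-probability at least $1/2$. Its $H_0^m$-probability is then at least $e^{-m\theta'}/2$. With probability tending to one it occurs in some $H_0$ block, while the sum of $\phi$ in the $H_1$ block is below $mx$. This proves (i).

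Put $\eta_0=1-\theta/E_1\ell$, and choose $\theta<x'<(1-\eta)E_1\ell$. The retained sum of $\ell$ in the $H_1$ block exceeds $mx'$ with probability tending to one. By Markov's inequality, each $H_0$ block reaches this value with probability at most $e^{-mx'}$. A union bound proves (ii). □

Fix $B>0$ and an error density $e^{-V}$ satisfying (2.4). A **criterion** is a continuous function $\rho$ with a unique minimizer such that $E|\rho(e_1+t)|<\infty$ for $|t|\le B$. Its penalized estimators minimize

$$\sum_{i=1}^n\rho(Y_i-\nu_i)+g(\nu)\quad\text{over }\nu\in\Theta.$$

Call $\rho$ **universally admissible** if, for every $\eta\in(0,1)$, these estimators satisfy the conclusion of Theorem 3.1 with a positive constant independent of $n$, of the compact set $\Theta\subset[-B,B]^n$, and of the bounded penalty $g$.

**Theorem 4.1.** *Under (2.4), a criterion is universally admissible if and only if*

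$$\rho(r)=sV(r)+c_0+c_1r\qquad\text{for some }s>0\text{ and }c_0,c_1\in\mathbb R. \tag{4.1}$$

*If (4.1) fails, there are a fixed $\eta>0$, a sequence of one-sparse regression problems with orthogonal designs and no penalty, and $\eta$-thinned estimators such that*

$$\max_{\mu\in\Theta}\frac{\tilde R(\mu)}{R_\rho(\mu)}\longrightarrow0,$$

*where $R_\rho$ is the risk of the $\rho$-estimator.*

*Proof.* Under (4.1), a penalized $\rho$-estimator has the form (2.1) with the bounded penalty $\{g(\nu)-c_1\sum_i\nu_i\}/s$. Theorem 3.1 applies.

For the converse, write $\partial_bh(y)=h(y)-h(y-b)$. Suppose that for every $b\in(0,B]$,

$$\partial_b\rho=s_b\,\partial_bV+c_b\qquad\text{with }s_b\ge0. \tag{4.2}$$

The unique minimum of $\rho$ makes $\partial_b\rho$ take both signs, so $s_b>0$. Since difference operators commute,

$$(s_b-s_{b'})\,\partial_{b'}\partial_bV=0.$$

The function $\partial_bV$ is monotone and nonconstant, so it is not periodic. Hence all $s_b$ equal one number $s$. The increments of the continuous function $\rho-sV$ are then independent of position, so this function is affine. This is (4.1).

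Thus, if (4.1) fails, (4.2) fails for some $b$. By continuity it also fails as an almost sure identity. Apply Lemma 4.1 with $H_0=P_0$, $H_1=P_b$ and $\phi=\partial_b\rho$. Let the columns of the design be the block indicators. Let $\beta$ have one entry equal to $b$ and all other entries zero.

The $\rho$-estimator selects a block with the largest sum of $\phi$. By part (i) of the lemma, its risk is $2mb^2(1-o(1))$ at every parameter. By part (ii), maximum likelihood on the thinned sample has risk $o(m)$ at every parameter. Both statements are uniform in the true block. □

**Theorem 4.2.** *Consider any regular family on a nondegenerate interval. For every $\delta>0$, there are $n$ and a finite set $\Theta$, transitive under coordinate permutations, with the following property. Some full-sample estimator satisfies $\tilde R(\mu)<\delta R(\mu)$ for all $\mu\in\Theta$, where $R$ is the risk of unpenalized maximum likelihood.*

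*Proof.* Fix $a\ne b$ and an integer $d\ge1$ with $1/(d+1)<\delta$. Each block consists of $m$ groups of $d+2$ coordinates. A point of $\Theta$ equals $a$ outside one block. In each group of that block, its first $d$ coordinates equal $b$, and its last two are either $(a,b)$ or $(b,a)$. Permuting blocks and swapping these pairs acts transitively on $\Theta$.

Treat a group as one observation. Let $H_0=P_a^{d+2}$, and let $H_1$ be the equal mixture of the two possible laws of an active group. With $l_i=\ell_{b,a}(y_i)$, the log-likelihood ratio is

$$\ell=\sum_{i\le d}l_i+\log\frac{e^{l_{d+1}}+e^{l_{d+2}}}{2}.$$

Maximum likelihood over $\Theta$ instead selects a block by the sum of

$$\phi=\sum_{i\le d}l_i+\max(l_{d+1},l_{d+2}).$$

The $l_i$ are independent and nondegenerate under $H_0$, so an identity $\phi=s\ell+c$ would force $s=1$. However,

$$\phi-\ell=\log2-\log\bigl(1+e^{-|l_{d+1}-l_{d+2}|}\bigr)$$

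is not almost surely constant. Hence Lemma 4.1 applies. Both statistics are invariant under swapping the last pair, so the lemma's conclusions hold uniformly over the points of $\Theta$.

Maximum likelihood therefore selects a wrong block with probability tending to one. Its risk is $2(d+1)m(b-a)^2(1-o(1))$.

Let the competitor select a block by the sum of $\ell$ and return any point of $\Theta$ active on that block. Its risk is at most $2m(b-a)^2(1+o(1))$. The ratio is below $\delta$ for large $m$. □

## 5. Consequences for multiplicative regression

Fix any design and any $p$. Let $\mathcal B\subset\mathbb R^p$ be compact, with $|X_i^\top\beta|\le B$ for all $i$ and all $\beta\in\mathcal B$. Let $\hat\beta$ minimize

$$\frac1n\sum_{i=1}^n\bigl\{\tilde Y_ie^{-X_i^\top\beta}+\tilde Y_i^{-1}e^{X_i^\top\beta}\bigr\}+\mathrm{Pen}(\beta)\quad\text{over }\mathcal B. \tag{5.1}$$

Here $\mathrm{Pen}$ is deterministic, bounded and lower semicontinuous on $\mathcal B$. Examples are the lasso with prespecified weights, SCAD, MCP and the $\ell_0$ penalty, each with any fixed tuning parameter.

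**Corollary 5.1.** *Suppose the errors are independent with density (1.2). There is $c_B>0$, depending only on $B$, such that the following statements hold.*

*(i) For every $\eta$-thinned estimator $\tilde\mu$, there is $\beta\in\mathcal B$ with*

$$E_\beta\|\tilde\mu-X\beta\|^2\ge c_B\,\eta^3\,E_\beta\|X(\hat\beta-\beta)\|^2.$$

*(ii) If $\mathcal B$ is convex, the same holds for every full-sample estimator, with $c_B$ in place of $c_B\eta^3$.*

*(iii) Up to a positive factor and an affine function of the residual, LPRE is the only universally admissible criterion. In particular, LS and LAD are not universally admissible.*

*Proof.* Take $\Theta=X\mathcal B$ and

$$g(\mu)=n\min\{\mathrm{Pen}(\beta):\beta\in\mathcal B,\ X\beta=\mu\}.$$

This penalty is bounded and lower semicontinuous, and $X\hat\beta$ solves (2.1) with $V(r)=2\cosh r+\text{const}$. Apply Proposition 2.1(c) and Theorems 3.1, 3.2 and 4.1. □

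**Remark 2.** For predictions in $[-B,B]$, put $\Delta_i=\tilde\mu_i-\mu_i$. Under (1.2), the excess product relative error on new responses is proportional to $\sum_i(\cosh\Delta_i-1)$. The population version of the symmetric Bregman divergence in [17] is proportional to $\sum_i\Delta_i\sinh\Delta_i$. Both are comparable to $\|\Delta\|^2$, with constants depending only on $B$. Corollary 5.1 therefore also holds for these two losses.

## 6. Conclusions

In regular fixed-design models, penalized maximum likelihood over a compact set cannot be beaten everywhere by more than a constant factor by an estimator that discards a fixed fraction of the data. For convex sets, the same holds against full-sample estimators. Under (2.4), no essentially different residual criterion has the first property. This gives a finite-sample meaning to the efficiency of LPRE under (1.2), for any number of covariates.

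The results have limits. Outside the symmetric setting of Corollary 3.2, they do not say that the estimator is good at every parameter. They concern global optimizers and deterministic penalties, so weights or tuning parameters chosen from the same sample are not covered. The parameter set is compact, whereas the convex normal theorems [3, 6] allow unbounded sets.

Two questions remain open: the best power of $\eta$ in Theorem 3.1, and whether the constant for LPRE can be made independent of the bound $B$.
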